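# A Sharp Threshold for Ciphertext-Only Recovery from Secure Binary Embeddings of Smoothed, Nearly Isotropic Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—A secure binary embedding hashes a signal with a secret random projection and a periodic one-bit quantizer, so that the hashes of two distant signals are nearly independent. We find the hash length at which this protection stops extending to a database. Each signal in $\mathbb R^K$ is modeled as an arbitrary vector plus an independent isotropic Gaussian of norm about $\gamma$ quantizer periods, with $K\to\infty$ and $\gamma\ge\ln K$. Let $h=K\log_2\gamma$. With $M\le(1-\varepsilon)h$ bits per hash, polynomially many hashes are jointly almost uniform, even given the key. Now let $M\ge(1+\varepsilon)h$, and let the signals be i.i.d. with covariance within a constant factor of that of the Gaussian part. Then $O(Mh)$ hashes alone determine all but a small fraction of the signals, to within a small fraction of a period. Recovery is up to one affine map, whose linear part is nearly orthogonal in normalized Frobenius norm. The attack needs unbounded computation. For polynomially bounded parameters and $\gamma\ge2\sqrt K$, the hashes remain pseudorandom under the continuous learning with errors assumption.**

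## I. Introduction

Systems for clustering, retrieval and authentication often delegate comparisons to a server that should not see the data. Boufounos and Rane [1] proposed an inexpensive way to do this. Each signal is projected on $M$ secret random directions, and a periodic quantizer reduces each projection to one bit. The Hamming distance between two hashes tracks short distances, while their mutual information decays rapidly for distant signals. On this basis, two of their protocols send hashes in the clear under a common key.

This guarantee concerns two hashes at a time, but the server holds a whole table of them. We ask when the table protects the data information-theoretically, and what the secrecy of the key contributes.

When the key is known, sufficiently many periodic measurements determine a signal [2], and distances are preserved uniformly over bounded sets [3]. Attacks on related schemes use known signals [4], the preservation of all distances [5], or adaptively chosen inputs [6], [7]. Our observer has none of these. Shannon's unicity argument [8] suggests that the key is determined once the redundancy of the table exceeds the entropy of the key. That argument treats the cipher as random, however, and does not exclude wrong keys that explain the same table. We are not aware of an earlier recovery theorem for this embedding with both the key and the signals unknown.

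We consider signals in $\mathbb R^K$ that have an independent isotropic Gaussian component of norm about $\gamma$ quantizer periods. For $K\to\infty$ and $\gamma\ge\ln K$, we show that security changes abruptly at $h=K\log_2\gamma$ bits.

1. If $M\le(1-\varepsilon)h$, a table of polynomially many hashes is almost uniform, even given the key (Theorem 3.1).
2. Suppose $M\ge(1+\varepsilon)h$ and the signals are i.i.d., with covariance within a constant factor of that of the Gaussian component. Then an unbounded observer recovers most of the signals and most of the projection from $O(Mh)$ hashes, up to a common change of coordinates that is nearly rigid on average (Theorem 3.2). The observer need not know the distribution of the signals.

The second statement is the main result. For $\gamma$ polynomial in $K$, it applies even though all observed signals are at distance $\Omega(\gamma)$ from each other, so there are no near neighbors to chain together.

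Its proof is a rigidity argument. A second key that explains most hashes of the true key induces a map from true signals to decoded ones. We show that this map preserves the unquantized phases up to sign, and deduce that it is nearly affine. Several tools are borrowed. Secrecy follows from the collision argument of the leftover hash lemma [9], in the spirit of [10]. The attack uses Occam's razor [11]. Our linearity lemma is a variant of linearity testing [12], with a Hermite analysis as in [13]. The computational statement in Section IV is a direct consequence of [14]; see also [15].

## II. Background: Universal Quantization

The hash of [1] quantizes dithered Gaussian projections of variance $\sigma_0^2$ with step $\Delta$ and keeps the parity. We measure lengths in units of $2\Delta/\sigma_0$, which we call a period, and write bits as signs. A key is a pair $k=(A,w)$. The rows $a_m$ of $A\in\mathbb R^{M\times K}$ are standard Gaussian, the $w_m$ are uniform modulo 1, and all are independent. The phases and the hash of $x$ are

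$$\theta(x)=Ax+w \bmod 1,\qquad s(x)=\operatorname{sq}(\theta(x)),\qquad \operatorname{sq}(t)=\operatorname{sign}\cos2\pi t. \tag{1}$$

In [1] the dither covers half a period. An observer can convert that version to (1) by flipping each coordinate of all hashes with probability $1/2$. Our secrecy arguments apply to both versions.

We write $|t|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$, $d_H$ for normalized Hamming distance, and $H_2$ for binary entropy. On $\mathbb R^M$ we use $\langle u,v\rangle_M=\frac1M\sum_m u_mv_m$ and its norm $\|\cdot\|_M$.

*Lemma 2.1 ([2], [1, Lemma 2.1]):* $\mathbb E\,s_m(x)s_m(y)=\kappa(\|x-y\|)$, where

$$\kappa(d)=\frac8{\pi^2}\sum_{j\ge1,\ j\text{ odd}}j^{-2}e^{-2\pi^2j^2d^2}.$$

The function $\kappa$ is Lipschitz and decreases strictly from 1 to 0. We also use four standard facts.

- A Gaussian of standard deviation $d$, reduced modulo 1, has density at most $1+0.4/d$. If it is centered, this density is even and strictly decreasing on $[0,1/2]$.
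- Any subset of a ball of radius $r$ in an $n$-dimensional normed space contains a $\nu$-net of at most $(1+2r/\nu)^n$ points.
- For $n\ge K$, all singular values of an $n\times K$ standard Gaussian matrix are within $\sqrt K+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [16].
- If $X,Y$ are standard Gaussian vectors with correlation $c$, then $\mathbb E\,[\Pr(Y\in E\mid X)^2]\le\Pr(Y\in E)^{2/(1+c^2)}$ for every measurable $E$ [17].

The signals have the form

$$x_i=z_i+\frac{\gamma}{\sqrt K}\,g_i,\qquad i=1,\dots,N. \tag{2}$$

The $g_i$ are independent standard Gaussian vectors, and $(z_i)$, $(g_i)$ and the key are mutually independent. The Gaussian part models variation between users. We write $Q$ for the $N\times M$ table of hashes, and put $L=\log_2\gamma$ and $h=KL$.

For recovery we assume in addition that the signals are i.i.d. and that, for a constant $B$,

$$\operatorname{Cov}(x_i)\preceq \frac{B^2\gamma^2}{K}\,I. \tag{3}$$

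Under (3) we may take $\mathbb Ex_i=0$, because the uniform dither absorbs a translation.

## III. The Security Threshold

We first prove secrecy below $h$ bits. We then describe the attack, and analyze it by showing that any key which explains most hashes is essentially the true one.

### A. Information-theoretic Security

A row of $Q$ given the key has the same form as a column given the signals, so we treat both together. Let $u,v_1,\dots,v_n$ be independent Gaussian vectors with identity covariance and arbitrary means. For fixed offsets $w_i$, let

$$b_i(u)=\operatorname{sq}\big(\gamma\langle u,v_i\rangle/\sqrt K+w_i\big).$$

Let $P$ be the law of these $n$ bits given the $v_i$, and let $U$ be the uniform law. Relative entropy is at most the $\chi^2$ divergence. So, with $u'$ an independent copy of $u$,

$$\mathbb E\,\mathrm{KL}(P\|U)\le\mathbb E\prod_{i=1}^n\Big(1+\mathbb E[b_i(u)b_i(u')\mid u,u']\Big)-1. \tag{4}$$

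Put $d=(\gamma/\sqrt K)\operatorname{dist}(u',\mathbb Ru)$. Given $u,u'$ and $\langle u,v_i\rangle$, the phase of $b_i(u')$ is Gaussian with standard deviation $d$. For $d\ge1$, the Fourier series of the square wave therefore bounds the modulus of the inner expectation by

$$\frac4\pi\sum_{j\text{ odd}}j^{-1}e^{-2\pi^2j^2d^2}\le e^{-19d^2}.$$

Given $u$, the variable $d\sqrt K/\gamma$ is the norm of a $(K-1)$-dimensional Gaussian with identity covariance. Hence

$$\Pr(d\le t)\le(3t/\gamma)^{K-1},\qquad \mathbb Ee^{-19d^2}\le(1+38\gamma^2/K)^{-(K-1)/2}.$$

Suppose $n\le(1-\varepsilon)h$ and $\gamma\ge\ln K$, so that $ne^{-19\gamma}\le1$. Splitting at $d=1$ and $d=\sqrt\gamma$ bounds (4) by

$$2^n\Big(\frac3\gamma\Big)^{K-1}+e^{ne^{-19}}\Big(\frac3{\sqrt\gamma}\Big)^{K-1}+2n\Big(1+\frac{38\gamma^2}K\Big)^{-(K-1)/2}.$$

The first two terms are $2^{-\Omega(h)}=o(e^{-K})$. If $\gamma^2\le K$, the third is at most $2he^{-1.5\gamma^2}=o(e^{-\gamma^2})$. Otherwise it is $o(e^{-K})$.

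The rows of $Q$ are independent given the key and the $z_i$. Its columns are independent given the signals and the dither. Adding relative entropies, and using convexity to remove unwanted conditioning, gives the following.

*Theorem 3.1:* Fix $\varepsilon\in(0,1)$. Let $K$ be sufficiently large, let $\gamma\ge\ln K$, and let the signals satisfy (2).

1. If $M\le(1-\varepsilon)h$, then $\mathbb E\,\mathrm{KL}(P_{Q\mid k,z_1,\dots,z_N}\|U)\le Ne^{-\min(\gamma^2,K)}$.
2. If $N\le(1-\varepsilon)h$, then $\mathbb E\,\mathrm{KL}(P_{Q\mid x_1,\dots,x_N}\|U)\le Me^{-\min(\gamma^2,K)}$.

Thus short hashes hide the $z_i$ even from a holder of the key, although such a party can still test a guess of $x_i$ itself. Long hashes are protected by a secret key for at least $(1-\varepsilon)h$ uses.

A count in the style of [8] shows where uniformity must end under (3). Round the signal coordinates, the entries of $A$ and the dithers to steps $1/(L\sqrt K)$, $1/(L\gamma)$ and $1/L$, respectively. The rounded data have entropy at most $(1+o(1))(N+M)h$. Each phase moves by $O(B/L)$ in root mean square, so each bit changes with probability $o(1)$. Therefore

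$$H(Q)\le(1+o(1))(N+M)h+o(NM). \tag{5}$$

For $M\ge(1+\varepsilon)h$, the table is thus redundant after $O(h/\varepsilon)$ rows. It remains to show that redundancy exposes the signals.

### B. Regular Keys and Good Points

For the rest of this section, fix $\varepsilon,\delta\in(0,1)$ and $B\ge1$, assume (3), and let $M\ge(1+\varepsilon)h$. The notation $o(1)$ refers to $K,\gamma\to\infty$, uniformly in everything else. Put

$$\Gamma=\gamma L,\qquad \mathcal B=\{x:\|x\|\le\Gamma\},\qquad\beta=L^{-1/4},\qquad \xi(t,r)=\tfrac r8\,2^{-8/t}.$$

A signal lies in $\mathcal B$ with probability $1-o(1)$. We choose the following constants, without trying to optimize them.

- Take $R>2$ and $\tau\in(0,\frac12)$ with $H_2(\tau)+\log_2(1+\kappa(R-1))\le\varepsilon/4$.
- Take $\rho\in(0,1)$ with $(1-\kappa(\rho))/2<\tau$.
- Take $\alpha\in(0,\delta/20]$ with $H_2(\alpha)\le\delta^2/1000$.
- Set $p=10^{-18}\delta$, $\ \xi_1=\xi(\frac1{32},\frac\delta3)$, $\ \omega=\xi_1\sqrt p/(80B)$ and $\lambda=\alpha\omega\sqrt p/12$.

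A key has property $\mathsf P(t,r)$ if the following holds for every $u$ with $\|u\|\le8\Gamma$ and every integer $j$ with $|j|\le8$:

$$\#\{m:|\langle a_m,u\rangle+jw_m|_{\mathbb T}\le\xi(t,r)\}\ge tM\quad\Longrightarrow\quad j=0\ \text{ and }\ \|u\|<r.$$

We call a key *regular* if it meets two conditions.

- **(R1)** For every set $I$ of at least $(1-\alpha)M$ rows, the singular values of $A_I/\sqrt M$ are within $\delta/8$ of 1. In particular, $\|A\|\le2\sqrt M$.
- **(R2)** It has $\mathsf P(\beta,1)$, $\mathsf P(\frac1{32},\lambda)$ and $\mathsf P(\frac1{32},\frac\delta3)$.

Since $K/M\to0$, a random key violates (R1) with probability at most $2\cdot2^{H_2(\alpha)M}e^{-\delta^2M/800}=o(1)$.

For (R2), write $\xi=\xi(t,r)$ and take a net of radius $\xi\sqrt{t/8}$ for the vectors $u$. In all three cases it has at most $2^{(1+o(1))h}$ points. When $\|A\|\le2\sqrt M$, moving $u$ to the net changes at most $tM/2$ projections by more than $\xi$. A violation therefore gives a net point $\tilde u$, with $j\ne0$ or $\|\tilde u\|\ge r/2$, at which at least $tM/2$ values are within $2\xi$ of an integer. These values are independent, with density at most $2/r$ modulo 1. The event thus has probability at most

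$$2^M(8\xi/r)^{tM/2}=2^{-3M},$$

and a union bound applies.

Regular keys have stable hashes. Let $\zeta=\xi(\beta,1)\sqrt\beta/4$, so that $\log(1/\zeta)=O(L^{1/4})$. For $y\in\mathcal B$ and $e\in\mathbb R^M$,

$$\|e\|_M\le\zeta\quad\Longrightarrow\quad d_H\big(\operatorname{sq}(\theta(y)+e),\,s(y)\big)\le2\beta. \tag{6}$$

Indeed, $\mathsf P(\beta,1)$ with $u=4y$ and $j=4$ shows that fewer than $\beta M$ phases are within $\xi(\beta,1)/4$ of a jump of $\operatorname{sq}$. At most $\beta M$ entries of $e$ exceed that amount.

Next, define the smoothed quantizer and the smoothed hash by

$$F(t)=\mathbb E\operatorname{sq}(t+\rho Z),\qquad f(x)=F(\theta(x)),$$

where $Z$ is standard normal. The function $F$ is even and smooth. If $n_\rho$ is the density of $\rho Z$ modulo 1, then $F'(t)=2n_\rho(t+\frac14)-2n_\rho(t-\frac14)$, which is negative on $(0,\frac12)$. So $F(t)$ determines $|t|_{\mathbb T}$, through a uniformly continuous inverse.

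A point $x\in\mathcal B$ is *$\eta$-good* for a key if it meets two conditions.

- **(G1)** $d_H(s(x),s(y))\ge\tau-\eta$ for every $y\in\mathcal B$ with $\|y-x\|>R$.
- **(G2)** For all $y,\tilde y\in\mathcal B$ within distance $R$ of $x$, the following hold with error at most $\eta$:

$$\langle s(y),s(\tilde y)\rangle_M\approx\kappa(\|y-\tilde y\|),\qquad \langle s(y),f(x)\rangle_M\approx\kappa\Big(\sqrt{\|y-x\|^2+\rho^2}\Big),\qquad \|f(x)\|_M^2\approx\kappa(\sqrt2\rho).$$

Fix $x\in\mathcal B$ and draw a random key. A $\zeta/2$-net of $\mathcal B$ needs at most $2^{(1+o(1))h}$ points. For a net point at distance at least $R-1$ from $x$, the probability that its hash is within $\tau$ of $s(x)$ is at most

$$2^{H_2(\tau)M}\Big(\frac{1+\kappa(R-1)}2\Big)^M\le2^{-(1-\varepsilon/4)M}\le2^{-(1+\varepsilon/2)h}.$$

A union bound and (6) give (G1) with $\eta=2\beta$. This is the step that uses the exact value of the threshold.

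In (G2), each left side averages $M$ independent variables in $[-1,1]$, and by Lemma 2.1 the right side is its mean. Hoeffding's inequality bounds the probability of a deviation $\beta$ by $2e^{-\beta^2M/2}\le2e^{-K\sqrt L/2}$. A $\zeta/2$-net of the relevant points has only $e^{O(KL^{1/4})}$ pairs. By (6), leaving the net costs at most $8\beta+O(\zeta)$, so (G2) holds with $\eta=10\beta$. Averaging over $x$ and applying Markov's inequality proves the next lemma.

*Lemma 3.1:* With probability $1-o(1)$, the key is regular and a random signal is $10\beta$-good for it with probability $1-o(1)$.

### C. The Attack

Let $\mathcal N$ be a $\zeta$-net of the set of regular keys, contained in that set, for the distance

$$\Gamma\|A-A'\|/\sqrt M+\max_m|w_m-w_m'|_{\mathbb T}.$$

We may take $|\mathcal N|\le2^{2Mh}$. Primes will denote quantities computed with a candidate key $k'\in\mathcal N$.

For each candidate, fix a decoder $D_{k'}$. Given a string $q$, it returns a point $x'$ that is $20\beta$-good for $k'$ and satisfies $d_H(q,s'(x'))\le2\beta$. If there is no such point, it fails.

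**Inputs:** The table $Q$ and the parameters $K,\gamma,B,\varepsilon,\delta$.

**Output:** A projection $A'$ and a decoder $D$.

**Procedure:** Choose the $k'\in\mathcal N$ whose decoder fails on the fewest rows of $Q$. Return its projection and its decoder.

Fix a true key $k$ as in Lemma 3.1, and consider its neighbor in $\mathcal N$. By (6), the two keys give hashes within $2\beta$ of each other throughout $\mathcal B$, and their smoothed hashes differ by $O(\zeta)$. Every point that is $10\beta$-good for $k$ is therefore $20\beta$-good for the neighbor. The neighbor's decoder thus fails with probability $o(1)$, and with probability $1-o(1)$ it fails on fewer than $pN/2$ rows.

A candidate with failure probability above $p$ does this well with probability at most $e^{-pN/8}$, by Chernoff's bound. A union bound over $\mathcal N$ gives the following.

*Lemma 3.2:* If $N\ge16Mh/p$, then with probability $1-o(1)$ the selected decoder fails on the hash of a fresh signal with probability at most $p$.

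### D. From Bits to Linear Relations

Keep $k$ fixed, and let $k'\in\mathcal N$ be *any* candidate with failure probability at most $p$. Let $S_0$ be the set of points that are $10\beta$-good for $k$ and whose hashes are decoded. A signal lies in $S_0$ with probability at least $1-2p$. On $S_0$ define $\varphi(x)=D_{k'}(s(x))$, so that

$$d_H\big(s(x),s'(\varphi(x))\big)\le2\beta. \tag{7}$$

We upgrade this agreement of bits to an agreement of phases by averaging over neighbors of $x$. These neighbors appear only in the analysis and need not be in the database.

Let $S$ consist of those $x\in S_0$ for which some Gaussian with covariance $\rho^2I/K$, centered within $2/\gamma$ of $x$, gives $S_0$ mass at least $1/2$. In (2), replace $g$ by

$$\sqrt{1-\rho^2/\gamma^2}\;g+(\rho/\gamma)\,\tilde g,$$

with $\tilde g$ a fresh standard Gaussian. This preserves the law of the signal. Given $z$ and $g$ with $\|g\|\le2\sqrt K$, the new signal has a Gaussian law of the stated kind. Markov's inequality therefore gives

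$$\Pr(x\notin S)\le2p+4p+o(1)\le7p. \tag{8}$$

Fix $x\in S$. Draw $y,\tilde y$ independently from its Gaussian, conditioned on $S_0$. The conditioning multiplies probabilities by at most 4, so $\|y-x\|\to\rho$ and $\|y-\tilde y\|\to\sqrt2\rho$ in probability. Put $\bar s=\mathbb E\,s(y)$. By (G2), each of

$$\|\bar s\|_M^2,\qquad\langle\bar s,f(x)\rangle_M,\qquad\|f(x)\|_M^2$$

equals $\kappa(\sqrt2\rho)+o(1)$. Hence $\|\bar s-f(x)\|_M=o(1)$.

The same average also approximates the smoothed hash under $k'$. By (7) and (G2), with probability $1-o(1)$,

$$d_H\big(s'(\varphi(x)),s'(\varphi(y))\big)=\frac{1-\kappa(\rho)}2+o(1)<\tau-20\beta.$$

Since $\varphi(x)$ is $20\beta$-good for $k'$, (G1) places $\varphi(y)$ within $R$ of it. Then (G2) and the strict monotonicity of $\kappa$ give $\|\varphi(y)-\varphi(x)\|=\rho+o(1)$. Using (7) and (G2) again, both $\langle\bar s,f'(\varphi(x))\rangle_M$ and $\|f'(\varphi(x))\|_M^2$ equal $\kappa(\sqrt2\rho)+o(1)$. Hence $\|\bar s-f'(\varphi(x))\|_M=o(1)$.

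The two smoothed hashes are therefore $o(1)$ apart. Inverting $F$ gives, uniformly on $S$,

$$\frac1M\sum_m\min_{\sigma=\pm1}\big|\theta_m(x)-\sigma\,\theta_m'(\varphi(x))\big|_{\mathbb T}=o(1). \tag{9}$$

The signs here may depend on both $m$ and $x$. To remove them, we use the coefficients

$$(c_1,c_2,c_3,c_4)=(2,2,-1,-3).$$

A signed sum $\sum_i\sigma_ic_i$ vanishes exactly when all four signs agree.

Suppose $x_1,\dots,x_4\in S$ and $\sum_ic_ix_i=0$. Then $\sum_ic_i\theta_m(x_i)=0$ modulo 1 for every $m$. By (9), for all but $o(M)$ indices $m$ there are signs with

$$\Big|\sum_i\sigma_ic_i\,\theta'_m(\varphi(x_i))\Big|_{\mathbb T}\le\xi(\tfrac1{32},\lambda).$$

One of the 16 sign patterns serves at least $M/32$ indices. Apply property $\mathsf P(\frac1{32},\lambda)$ of $k'$ to $u=\sum_i\sigma_ic_i\varphi(x_i)$ and $j=\sum_i\sigma_ic_i$. It gives $j=0$, so the signs agree, and $\|u\|<\lambda$.

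*Lemma 3.3:* Whenever $x_1,\dots,x_4\in S$ and $3x_4=2x_1+2x_2-x_3$,

$$\|2\varphi(x_1)+2\varphi(x_2)-\varphi(x_3)-3\varphi(x_4)\|\le\lambda. \tag{10}$$

### E. A Linearity Lemma

We now show that (10) makes a map nearly affine, with an error independent of the dimension and of the size of its values. In this subsection $S$ is any set of standard Gaussian measure at least $1-p_*$, where $0<p_*\le10^{-17}$. The map $\varphi$ is any bounded measurable map on $S$ satisfying (10).

Let $X_1,X_2,X_3$ be independent standard Gaussians, and let $X_4=\sum_{i\le3}r_iX_i$ with $r=(\frac23,\frac23,-\frac13)$. Since $\sum r_i^2=1$, the vector $X_4$ is standard Gaussian too. For a square-integrable vector function $v$ with Hermite components $v_j$,

$$\mathbb E\Big\|v(X_4)-\sum_{i\le3}r_iv(X_i)\Big\|^2=2\sum_{j\ge1}\Big(1-\sum_ir_i^{j+1}\Big)\|v_j\|_{L^2}^2\ge\frac89\sum_{j\ge2}\|v_j\|_{L^2}^2. \tag{11}$$

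For an affine map $\ell$, write $\psi=\varphi-\ell$ and $T(t)=\{x\in S:\|\psi(x)\|\le t\}$. The map $\psi$ also satisfies (10). Put $q=2000p_*$, and suppose $T(t)$ has measure at least $1-q$ for some $t\ge\lambda/\sqrt{p_*}$. We show that another affine map achieves the same with $t/2$.

Take $x\in S$, and suppose that $\Pr(X_i\notin T(t)\mid X_4=x)<1/3$ for $i=1,2,3$. Then $x$ completes a relation with three points of $T(t)$, so $\|\psi(x)\|\le(5t+\lambda)/3\le2t$. By hypercontractivity, each of these conditional probabilities has mean square at most $q^{18/13}\le q^{4/3}$. Thus the complement of $T(2t)$ has measure

$$q'\le p_*+27q^{4/3}.$$

Let $v$ equal $\psi$ on $T(2t)$ and zero elsewhere. The norm on the left of (11) is at most $\lambda/3$ when all four points lie in $T(2t)$, and is always at most $16t/3$. The affine part $\ell_1=v_0+v_1$ therefore satisfies

$$\|v-\ell_1\|_{L^2}^2\le\lambda^2/8+128\,q't^2.$$

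By Chebyshev's inequality, the probability that $x\notin S$ or $\|\psi(x)-\ell_1(x)\|>t/2$ is at most

$$513\,q'+\frac{\lambda^2}{2t^2}\le514\,p_*+13851\,q^{4/3}\le q.$$

So $\ell+\ell_1$ works at scale $t/2$. Since $\varphi$ is bounded, we can start from $\ell=0$ and a large $t$, and halve until $t<\lambda/\sqrt{p_*}$. The relation in (10) is affinely invariant, so the argument applies to every nondegenerate Gaussian.

*Lemma 3.4:* Let $S$ have measure at least $1-p_*$ under a nondegenerate Gaussian, with $0<p_*\le10^{-17}$. Let $\varphi$ be bounded and measurable and satisfy (10) on $S$. Then some affine map is within $\lambda/\sqrt{p_*}$ of $\varphi$ on a subset of $S$ of measure at least $1-2000p_*$.

### F. Recovering the Projection and the Signals

Return to the set $S$ and the map $\varphi$ of Section III-D. By (8), there is a $z^*$ for which the Gaussian $N(z^*,\gamma^2I/K)$ gives $S$ mass at least $1-7p$. Lemmas 3.3 and 3.4 give an affine map $\ell$, with linear part $G$, and a set $T\subseteq S$ of mass at least $3/4$ under this Gaussian, on which

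$$\|\varphi-\ell\|\le\lambda/\sqrt p=\alpha\omega/12.$$

*The projection.* Put $e_m(x)=\min_\sigma|\theta_m'(\ell(x))-\sigma\theta_m(x)|_{\mathbb T}$. By (9) and $\|A'\|\le2\sqrt M$, the average of $e_m(x)$ over $m$ is at most $\alpha\omega/4$ for $x\in T$. Hence the set $I$ of rows with $\mathbb E[e_m\mathbf 1_T]\le\omega/4$ has at least $(1-\alpha)M$ elements.

For $m\in I$, we have $e_m\le\omega$ with probability at least $1/2$. So for one sign $\sigma_m$, the variable $\theta_m'(\ell(x))-\sigma_m\theta_m(x)$ is within $\omega$ of an integer with probability at least $1/4$. This variable is a Gaussian modulo 1, with standard deviation

$$d=\gamma\|E_m\|/\sqrt K,\qquad\text{where }E_m=G^{\mathsf T}a_m'-\sigma_ma_m.$$

Unless $d=0$, the density bound gives $\frac14\le2\omega(1+0.4/d)$. Since $\omega\le1/16$, it follows that

$$\|E_m\|\le7\omega\sqrt K/\gamma\qquad(m\in I). \tag{12}$$

Thus $A_I'G/\sqrt M$ is within $\sqrt K/\gamma$, in Frobenius norm, of $A_I/\sqrt M$ with some rows negated. By Mirsky's inequality, their vectors of singular values are within the same Euclidean distance. Applying (R1) to both keys, the orthogonal polar factor $O$ of $G$ satisfies

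$$\|G-O\|_F\le\tfrac87\big(\tfrac\delta4+\tfrac1\gamma\big)\sqrt K\le\delta\sqrt K. \tag{13}$$

*The signals.* So far $\varphi$ is known to be nearly affine only around $z^*$. We use (3) to extend this to the whole source. Let $S_1$ consist of the $x\in S$ such that $\|Gx\|\le\Gamma$ and $|\langle E_m,x\rangle|\le\xi_1/4$ for all but $M/8$ rows $m\in I$.

By (3), (12) and (13), a random signal has $\mathbb E\|Gx\|^2\le4B^2\gamma^2$ and $\mathbb E\langle E_m,x\rangle^2\le49B^2\omega^2$. Markov's inequality gives

$$\Pr(x\notin S_1)\le7p+o(1)+6272B^2\omega^2/\xi_1^2\le9p. \tag{14}$$

Take any $x,y\in S_1$. For $m\in I$, modulo 1,

$$\langle a'_m,G(x-y)\rangle=\sigma_m\big(\theta_m(x)-\theta_m(y)\big)+\langle E_m,x-y\rangle.$$

By (9), for at least $M/2$ rows the right side is within $\xi_1$ of $\sigma\theta_m'(\varphi(x))-\tilde\sigma\theta_m'(\varphi(y))$ for some signs $\sigma,\tilde\sigma$. One pair of signs serves at least $M/8$ rows. Property $\mathsf P(\frac1{32},\frac\delta3)$ of $k'$ forces $\sigma=\tilde\sigma$ and

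$$\|\varphi(x)-\varphi(y)-\sigma G(x-y)\|<\delta/3.$$

Color each pair in $S_1$ by such a sign. A graph or its complement always has diameter at most 3. So for one sign $\sigma$, the map $\varphi-\sigma G$ varies by at most $\delta$ over all of $S_1$. Replace $(G,O,\sigma_m)$ by $(\sigma G,\sigma O,\sigma\sigma_m)$, which preserves (12) and (13).

Finally, $S_1$ depends on $k$, $k'$ and the source, but not on the observed signals. By (14) and Chernoff's bound, more than $18pN$ of them lie outside $S_1$ with probability at most $e^{-3pN}$. For $N\ge16Mh/p$, this survives a union bound over $\mathcal N$. Together with Lemmas 3.1 and 3.2, this proves the main result.

*Theorem 3.2:* There is an absolute constant $C$ with the following property. Fix $\varepsilon,\delta\in(0,1)$ and $B\ge1$. Let the signals be i.i.d. and satisfy (2) and (3), and suppose

$$M\ge(1+\varepsilon)K\log_2\gamma,\qquad N\ge\frac C\delta\,MK\log_2\gamma.$$

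With probability tending to 1 as $K,\gamma\to\infty$, the attack returns $A'$ and $D$ for which there are a matrix $G$, an orthogonal matrix $O$ and a vector $c$ such that:

1. $\|D(s(x_i))-Gx_i-c\|\le\delta$ for all but $\delta N$ of the observed signals. The same holds for a fresh signal with probability at least $1-\delta$.
2. $\|G-O\|_F\le\delta\sqrt K$.
3. $\min_\pm\|G^{\mathsf T}a_m'\pm a_m\|\le\delta\sqrt K/\gamma$ for all but $\delta M$ rows.

The error in the first conclusion is a fraction of one period, while distances between signals are of order $\gamma$. Those long distances are exposed too: for independent signals $x,y$,

$$\mathbb E\|(G-O)(x-y)\|^2\le\delta^2B^2\,\mathbb E\|x-y\|^2.$$

Some change of coordinates is unavoidable, since a rigid motion of the data does not alter the law of the table. An observer who wants only the signals can discard all but $\lceil(1+\varepsilon)h\rceil$ bits of each hash. Then $O(h^2/\delta)$ hashes suffice, however large $M$ is.

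## IV. Applications

We now return to two protocols of [1], and then describe the protection that remains above the threshold.

### A. Clustering with a Star Topology

Here $N$ parties send hashes under a common key to a researcher. Suppose each sends one hash, the signals are i.i.d. and satisfy (2) and (3), and $\gamma\ge\ln K$. With $M\le(1-\varepsilon)h$ and polynomially many parties, the researcher learns a negligible amount about the $z_i$, even if a party discloses the key. With $M\ge(1+\varepsilon)h$ and on the order of $h^2/\delta$ parties, an unbounded researcher who follows the protocol recovers the data in the sense of Theorem 3.2. For large databases in this model, keeping the key secret does not move the threshold to first order.

### B. Authentication using Symmetric Keys

Here an eavesdropper sees the hashes sent to a server. The key recovery attack anticipated in [1] uses chosen plaintexts, and the protocols prevent it by withholding signal–hash pairs. When independent users from such a source share a key and $M\ge(1+\varepsilon)h$, Theorem 3.2 shows that an unbounded eavesdropper needs no such pairs.

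### C. Computational Security

The continuous learning with errors (CLWE) assumption concerns samples

$$(a,\ \langle a,u\rangle+e\bmod1).$$

Here $a$ is standard Gaussian, $e\sim N(0,\nu^2)$, and the fixed secret $u$ is uniform on a sphere of radius $r\ge\sqrt K$. The assumption is that, for polynomially bounded $r$ and $1/\nu$, polynomial-size circuits cannot distinguish these samples from ones whose second entry is independent and uniform. Bruna, Regev, Song and Tang [14] base the hardness of this problem on the quantum hardness of approximating worst-case lattice problems within polynomial factors.

Let $\gamma\ge2\sqrt K$, and allow each user to hash several readings $x_i+v_{ij}$. Replace the vectors $\gamma Ag_i/\sqrt K\bmod1$ by uniform vectors, one user at a time. A circuit that distinguishes the two ends with inverse-polynomial advantage also distinguishes one step.

In that step, $\|\gamma g_i/\sqrt K\|$ lies in $[\gamma/2,2\gamma]$ except with exponentially small probability. Fix its value by averaging; the direction remains uniform. Adding noise of standard deviation $\nu$ to the phases changes each bit with probability $O(\nu)$, because of the dither. For a sufficiently small inverse polynomial $\nu$, the circuit therefore distinguishes CLWE samples. As usual, arithmetic is done to polynomial precision.

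*Proposition 4.1:* Assume CLWE. Let the signals satisfy (2) with $\gamma\ge2\sqrt K$. Let $\gamma$, $M$, the number of readings, and the bit lengths of the fixed vectors $z_i,v_{ij}$ be polynomial in $K$. Given the key, the hashes $s(x_i+v_{ij})$ are computationally indistinguishable from $\operatorname{sq}(u_i+Av_{ij})$, where the $u_i$ are independent uniform phase vectors.

Under these conditions, an efficient observer learns nothing about the positions $z_i$.

## V. Conclusions

For smoothed, nearly isotropic i.i.d. signals with $\gamma\ge\ln K$, the information-theoretic security of secure binary embeddings has a sharp asymptotic threshold at $K\log_2\gamma$ bits per hash. Below it, a table of polynomial size is almost uniform even given the key. Above it, the hashes alone determine most of the signals and of the projection, up to a common change of coordinates. For $\gamma\ge2\sqrt K$ and polynomial parameters, the CLWE assumption still provides computational protection.

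The threshold is sharp in the hash length, but we have not determined the number of hashes needed for recovery. Theorem 3.1 gives secrecy up to about $h$ hashes, (5) gives redundancy after $O(h/\varepsilon)$, and our recovery proof uses $O(h^2)$. The constants in that proof are far too large to guide parameter choices in practice. Strongly anisotropic sources also remain open.
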